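# Revenue Collapse under Slot-by-Slot Pricing in Large Data Trading Markets with Rollover

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) can let its subscribers trade data and roll unused data over. Wang, Gao, Huang and Shou modeled an MNO that sets buying and selling prices to maximize each slot's revenue, and reported from simulations that rollover benefits both sides. They took users' price forecasts as an input. We require the forecasts to be correct and determine what the MNO earns.

We assume a fixed continuum of subscribers who take future prices as given. Each user's consumption is exogenous, bounded, has a density, and is i.i.d. within a month. An equilibrium exists if the MNO may split users at random among equally profitable price pairs. With $K$ slots per month, every equilibrium yields average monthly trading revenue $O(\log^6K)$, with or without rollover, although the gains from trade can be of order $K$. Within the same error, overage revenue falls to what the MNO would collect if all users shared one account. Under constant aggregate demand, rollover therefore changes the MNO's revenue and the average user's payoff by only $O(\log^6K)$ per month.

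In contrast, with stationary user types and no discounting, a committed commission captures the gains from trade up to $o(K)$ per month over long contracts. To the same accuracy, rollover lowers this optimal revenue by the overage fees it would save without a market.

## I. Introduction

### A. Background and Motivation

A monthly data cap leaves some users with unused data and others with overage fees. A trading market moves data between users, and rollover moves it between months. Wang, Gao, Huang and Shou [1] studied the two services together. In every slot, their MNO quotes a selling price and a buying price and keeps the difference. Users respond by solving an inventory problem. In the simulations of [1], rollover raises the MNO's revenue by 25% and users' payoff by 17%.

A user's willingness to trade today depends on the prices he expects later. In [1] these expectations are not tied to the prices the MNO goes on to choose. Since data can be stored, each quote competes with all later quotes of the month.

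**Question 1.** *How much does the MNO earn when users forecast its prices correctly?*

The long-term pricing problem is mentioned in [1] but not solved, and the effect of rollover on revenue is examined there only numerically.

**Question 2.** *How much can the MNO earn with commitment, and does rollover help it in either regime?*

### B. Key Results and Contributions

We keep the trading and rollover rules of [1]. Throughout, there is a fixed continuum of subscribers who take future prices as given. Per-slot consumption is exogenous, bounded, has a density, and is i.i.d. within a month given the user's type.

- *Existence:* A slot-by-slot pricing equilibrium with correct forecasts exists, provided ties between optimal quotes may be broken by a lottery across users (Theorem 1).
- *Collapse of Revenue:* In every such equilibrium, trading revenue plus avoidable overage fees average $O(\log^6K)$ per month (Theorem 2). Monthly consumption is of order $K$. The bound on this sum is tight up to the logarithmic factor, and it fails for deterministic consumption.
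- *Committed Pricing:* With stationary types and no discounting, a constant commission is optimal up to $o(K)$ per month over long contracts (Theorem 3).
- *Impact of Rollover:* Under slot-by-slot pricing and constant aggregate demand, rollover is redundant up to $O(\log^6K)$ per month. In the setting of Theorem 3, it crowds out trading revenue one for one, up to that theorem's error (Corollaries 1–3).

These results are asymptotic in $K$. They do not give useful numerical bounds at $K=30$. They also do not dispute the computation in [1], in which users additionally decide whether to subscribe.

### C. Related Literature

Zheng et al. [2] and Yu et al. [3] study the operator's profit from a secondary data market. Andrews [4] studies one user's trading over many periods. Borri et al. [5] study intermediation frictions for bankable emission permits. The closest work is [1], whose target interval policy underlies our Lemma 1.

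The idea that a monopolist competes with its own future prices is due to Coase [6]; see also Gul et al. [7]. Spreads are known to vanish with search frictions in the models of Spulber [8], Wooders [9] and Duffie et al. [10]. There, traders exchange single units and can turn to other dealers or to each other. Here one dealer faces users who manage random inventories under a monthly deadline, and we bound its revenue in every equilibrium.

**Table I. Related models.**

| Reference | Rollover | Multi-slot data inventories | Equilibrium forecasts of later prices |
|---|---|---|---|
| [4] | × | √ | × |
| [1] | √ | √ | × |
| [8]–[10] | × | × | √ |
| This paper | √ | √ | √ |

Our proofs borrow shadow prices from the theory of transaction costs [11], coupling by change of measure from stochastic analysis [12], and the fixed-point method for anonymous sequential games [13].

Section II gives the model. Sections III and IV analyze the users and the MNO. Section V evaluates rollover, and Section VI concludes.

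## II. System Model

### A. Wireless Data Services

*1) Plans and Types:* There are $M$ months of $K\ge3$ slots, indexed by $t=1,\dots,MK$. Users have unit total mass, and population averages are identified with expectations.

Each user has a type $\theta$ from a finite set. The type specifies a cap $Q=K\kappa_\theta>0$ and a density $f_\theta$ on $[0,1]$. A user learns his type at the start of each month. Between months the type follows a Markov chain, possibly time-inhomogeneous, that preserves the cap. Given the types, the amounts $x_t$ he consumes are independent with density $f_\theta$. Constant types correspond to [1]. The continuum of users and the bound on $x_t$ are our additional assumptions.

Write $\bar Q=\mathbb EQ$ and $\bar x_t=\mathbb Ex_t$. The letter $C$ denotes constants that depend only on the list $(\kappa_\theta,f_\theta)$.

Money is measured in present value. The overage fee in slot $t$ is $\pi_t=\delta^{t-1}\pi$, where $\delta\in(0,1]$. Subscription fees and consumption utility do not depend on trading, so we omit them.

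*2) Rollover and Trading:* A user starts slot $t$ with total balance $z_t$, of which $q_t\le z_t$ can roll over. He trades to a balance $y_t\ge0$, consumes $x_t$, and pays $\pi_t(x_t-y_t)^+$.

As in [1], purchased data cannot roll over, and data that cannot roll over is consumed and sold first. The state at the end of the slot is therefore
$$z'=(y_t-x_t)^+,\qquad q'=\min\{q_t,z'\}.$$
Let $\rho$ be the value of $q'$ at the end of a month. The next month starts in state $(Q+\rho,\chi Q)$, where $\chi=1$ with rollover and $\chi=0$ without it. The initial state is $(Q,\chi Q)$.

*3) Quotes:* A quote is a pair $p=(p^s,p^b)$ with $0\le p^s\le p^b\le\pi_t$. Users sell at $p^s$ and buy at $p^b$, so a net purchase $a$ yields
$$J(a,p)=p^s(-a)^+-p^ba^+.$$

Each user's quote $p_t$ is drawn from a distribution $\nu_t$, independently of everything else. Users with the same quote form a *pool* and trade with one another. A point mass $\nu_t$ is the single quote of [1]. Lotteries are needed only for existence.

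The *resale value* $\beta_t$ is $0$ in the last slot of a month and $\mathbb E\max\{p^s_{t+1},\beta_{t+1}\}$ in the other slots. We require $p^b_t\ge\beta_t$ almost surely. Otherwise, buying for resale would give unbounded profit.

### B. Mobile Users' Decisions

Users know the distributions $\nu_t$. We suppress the type in the notation.

**Problem 1 (User's Trading Problem).** For $z,q\ge0$ and real $y,w$,
$$
\begin{aligned}
V_t(z,q)&=\mathbb E\max_{y\ge0}\{J(y-z,p_t)+H_t(y,q)\},\\
H_t(y,q)&=\mathbb E\,G_t(y-x_t,q),\\
G_t(w,q)&=-\pi_t(-w)^++F_t\big(w^+,\min\{q,w^+\}\big).
\end{aligned}
$$
Within a month, $F_t=V_{t+1}$. At a month's end, $F_t(z,q)=\mathbb E[V_{t+1}(Q+q,\chi Q)\mid\theta]$. Finally, $F_{MK}=0$.

Let $m_t=\partial_yH_t$, and let $n_t$ be the right derivative of $G_t$ in $w$. Lemma 1 shows that both exist.

### C. MNO's Decision

Users buy every unit worth more than the buying price and sell every unit worth less than the selling price. With $|\cdot|$ denoting length, demand and supply are
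$$
\begin{aligned}
D_t(p^b)&=\mathbb E\,\big|\{y>z_t:\ m_t(y,q_t)>p^b\}\big|,\\
S_t(p^s)&=\mathbb E\,\big|\{0\le y<z_t:\ m_t(y,q_t)<p^s\}\big|.
\end{aligned}
$$

**Problem 2 (MNO's Pricing Problem [1]).**
$$R_t^*=\sup_p\ (p^b-p^s)\min\{D_t(p^b),S_t(p^s)\}.$$

The MNO takes these curves as given. Thus forecasts are correct but do not react to an unexpected quote.

A *market outcome* consists of quote distributions and optimal, possibly randomized, trades that clear every pool: $\mathbb E[y_t-z_t\mid p_t]=0$. Its trading and overage revenues are
$$R=\sum_t\mathbb E\big[(p^b_t-p^s_t)(y_t-z_t)^+\big],\qquad \Omega=\sum_t\pi_t\,\mathbb E(x_t-y_t)^+.$$
The average user's net bill is $R+\Omega$.

An outcome is an *equilibrium* if every pool attains the value of Problem 2:
$$\mathbb E\big[(p^b_t-p^s_t)(y_t-z_t)^+\mid p_t\big]\ge R_t^*\quad\text{for all }t.\tag{1}$$
More generally, for $\Gamma\ge1$ it is *$\Gamma$-greedy* if $\sum_tR_t^*\le\Gamma R$. Every equilibrium is $1$-greedy.

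We use two benchmarks, both computed under the given $\chi$:

- $\Omega^{\rm solo}$ is the overage revenue when nobody trades.
- $\Omega^{\rm pool}$ is the overage bill of one non-trading user with cap $\bar Q$ and deterministic consumption $\bar x_t$. It represents one account shared by all users.

## III. Users' Trading Policy

Fix a market outcome. We bound users' bills by the dispersion of their marginal values. We then show that marginal values change little when a user trades a large lot.

### A. Marginal Value of Data

Let $[v]_p$ be the point of $[p^s,p^b]$ closest to $v$, and put $\phi_t(v)=\mathbb E[v]_{p_t}$. The function $\phi_t$ is nondecreasing and $1$-Lipschitz.

**Lemma 1.** *The following hold for any quote distributions with $p_t^b\ge\beta_t$.*

*(a) $V_t,H_t,G_t$ are finite, concave, supermodular and nondecreasing. Raising both arguments by $\epsilon$ raises them by at most $\pi_t\epsilon$.*

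*(b) $m_t(y,q)=\mathbb E\,n_t(y-x_t,q)$ lies in $[\beta_t,\pi_t]$. It is continuous and nonincreasing in $y$, and nondecreasing in $q$. It equals $\pi_t$ for $y\le0$ and $\beta_t$ for $y\ge q+K$. For $y\ge0$, $m_t(y,q)=m_t(y,\min\{q,y\})$.*

*(c) An optimal $y$ exists. Every optimal $y$ satisfies $m_t(y,q)=[m_t(z,q)]_p$. This value is $p^b$ if $y>z$ and $p^s$ if $y<z$. Moreover, $\partial_zV_t=\phi_t(m_t)$.*

*(d) Within a month, $n_t(w,q)\ge\phi_{t+1}(m_{t+1}(w,q))$, with equality for $w\ge q$.*

*Proof.* We use backward induction. Suppose $F_t$ has the properties in (a). Then
$$G_t(w,q)=\max\{-\pi_t(z'-w)^++F_t(z',q'):\ 0\le q'\le q,\ q'\le z'\}.\tag{2}$$
Indeed, $(w^+,\min\{q,w^+\})$ is the best choice with $z'\le w^+$. Taking $z'=w^++\epsilon$ costs $\pi_t\epsilon$ more and gains at most that much.

The objective in (2) is concave and supermodular, and the constraints define a convex sublattice. Partial maximization preserves both properties [14]. Monotonicity is clear. Raising $(w,q)$ by $(\epsilon,\epsilon)$ raises $w^+$ by some $\epsilon'\le\epsilon$. It raises $\min\{q,w^+\}$ by at most $\epsilon'$ and saves $\pi_t(\epsilon-\epsilon')$ in fees. This proves (a) for $G_t$, and hence for $H_t$.

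For (d), we have $G_t=V_{t+1}$ on $w\ge q$ and $n_t=\pi_t$ on $w<0$. On $0\le w<q$ we have $G_t(w,q)=V_{t+1}(w,w)$, so
$$n_t(w,q)\ge\partial_zV_{t+1}(w,w)=\phi_{t+1}(m_{t+1}(w,q)).$$

For (b), convolving a Lipschitz function with a density gives a continuously differentiable function. Monotonicity and the upper bound follow from (a), and $m_t=\pi_t$ on $y\le0$ follows from the definition. The functions $H_t(\cdot,q)$ and $H_t(\cdot,\min\{q,y\})$ agree on $(-\infty,y]$, so their derivatives agree at $y$.

In a month's last slot, $n_t\ge0$, with equality for $w\ge q$. In earlier slots, use (d) and $\phi_{t+1}(\beta_{t+1})=\beta_t$. This gives $m_t\ge\beta_t$, with equality once $y-q$ is at least the number of slots left in the month, counting $t$.

Since $p^b\ge\beta_t$ and $p^s\le\pi_t$, the maximum over $y$ is attained, and dropping $y\ge0$ does not change its value. The first-order conditions give (c). Finally, $V_t$ inherits (a) by partial maximization and translation, and so does $F_{t-1}$. ∎

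Along a user's path, define his *shadow prices* before the quote, after the trade, and after consumption:
$$\Lambda_t=\phi_t(m_t(z_t,q_t)),\qquad\lambda_t=m_t(y_t,q_t),\qquad\mu_t=n_t(y_t-x_t,q_t).$$
By Lemma 1, $\Lambda_t$ is the conditional mean of $\lambda_t$, and $\lambda_t$ is the conditional mean of $\mu_t$. Within a month, $\mu_t\ge\Lambda_{t+1}$. Hence $\Lambda_t,\lambda_t,\Lambda_{t+1},\dots$ is a supermartingale in $[0,\pi]$ within each month. Put
$$\ell_t=\mathbb E\Lambda_t,\qquad d_t=\mathbb E|\Lambda_t-\ell_t|.$$
Within a month, $\ell_t$ is nonincreasing and $\mathbb E|\mu_t-\ell_t|\le d_{t+1}+2(\ell_t-\ell_{t+1})$. Bounding each month's last term by $\pi$ gives
$$\sum_t\mathbb E|\mu_t-\ell_t|\le\sum_td_t+3\pi M.\tag{3}$$

### B. Users' Bills

Let $c_\theta=-V_1(Q,\chi Q)$ be the expected net bill of a user with initial type $\theta$.

**Lemma 2.** *(a) Let $\hat\Omega$ be the overage bill of a non-trading user with the same cap and any deterministic consumption $\hat x_t\ge0$. Then*
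$$c_\theta\le\hat\Omega+\sum_t\mathbb E[\mu_t(x_t-\hat x_t)\mid\text{initial type }\theta].$$

*(b) We have $\Omega\ge\Omega^{\rm pool}$. With $b=\max\kappa_\theta/\min\kappa_\theta$,*
$$R+\Omega-\Omega^{\rm pool}\le b\Big(\sum_td_t+3\pi M\Big).\tag{4}$$

*Proof.* (a) For a concave Lipschitz function $g$, write
$$g[s\to\hat s]=g(s)+g'(s;\hat s-s),$$
where $g'$ is the one-sided directional derivative. Let $s_t=(z_t,q_t)$. Let $\hat s_t=(\hat z_t,\hat q_t)$ and $\hat o_t$ be the state and overage of the non-trading user. Put $T_t=V_t[s_t\to\hat s_t]$. Then $T_1=-c_\theta$, and we set $T_{MK+1}=0$.

In state $(1-\epsilon)s_t+\epsilon\hat s_t$, the trade $(1-\epsilon)(y_t-z_t)$ is feasible. It is optimal at $\epsilon=0$. Differentiating there and using the homogeneity of $J$ gives
$$T_t\ge\mathbb E_t\,H_t[(y_t,q_t)\to\hat s_t],$$
where $\mathbb E_t$ conditions on the user's history before the slot-$t$ quote.

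Put $w=y_t-x_t$ and $\hat w=\hat z_t-\hat x_t$. Then
$$\hat s_t-(y_t,q_t)=(\hat w-w,\ \hat q_t-q_t)+(\hat x_t-x_t,\ 0).$$
Directional derivatives of a concave function are superadditive, and $G_t(\cdot,q_t)$ is almost surely differentiable at $w$. Therefore
$$T_t\ge\mathbb E_t\Big[G_t[(w,q_t)\to(\hat w,\hat q_t)]+\mu_t(\hat x_t-x_t)\Big].$$

At a convex combination of $(w,q_t)$ and $(\hat w,\hat q_t)$, the same combination of the two users' end-of-slot states is feasible in (2). The map to the next month's state is affine. Differentiating at $(w,q_t)$ again gives
$$T_t\ge\mathbb E_t\big[T_{t+1}-\pi_t\hat o_t+\mu_t(\hat x_t-x_t)\big].$$
Summing over $t$ proves (a).

(b) Take $\hat x_t=(Q/\bar Q)\bar x_t$. By scaling, $\hat\Omega=(Q/\bar Q)\Omega^{\rm pool}$. Also $\mathbb E(x_t-\hat x_t)=0$ and $|x_t-\hat x_t|\le b$. Averaging (a) over users gives
$$R+\Omega-\Omega^{\rm pool}\le\sum_t\mathbb E[(\mu_t-\ell_t)(x_t-\hat x_t)].$$
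Now (3) gives (4).

Let $-U_t(z,q)$ be the shared account's bill from slot $t$ onward. The derivation of (2) also applies with deterministic consumption and no trading. Population means satisfy its constraints, and $\mathbb Ey_t=\mathbb Ez_t$. Hence
$$U_t(\mathbb Es_t)\ge-\pi_t\mathbb E(x_t-y_t)^++U_{t+1}(\mathbb Es_{t+1}).$$
Summing gives $\Omega\ge\Omega^{\rm pool}$. ∎

### C. Willingness to Trade Large Lots

Fix a month and a lot size $h\ge2\log K$. For large constants $C_1$ and $C_2\ge1$, set
$$j=\lceil C_1h^2\log K\rceil,\qquad W=2h+j,\qquad N=\lceil C_2W\rceil.$$
Call slot $t$ *early* if $t+N$ lies in the same month. Define
$$\Lambda_t^{\rm buy}=\phi_t(m_t(z_t+h,q_t)),\qquad\Lambda_t^{\rm sell}=\phi_t(m_t(z_t-h,q_t)).$$
Then $\Lambda_t^{\rm buy}\le\Lambda_t\le\Lambda_t^{\rm sell}$.

**Lemma 3.** *For an early slot $t$, let*
$$\varepsilon_t=\tfrac14d_{t+j+1}+2(\ell_t-\ell_{t+j+1})+2\pi/K.$$
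*Then $\mathbb E[\Lambda_t-\Lambda_t^{\rm buy}]\le\varepsilon_t$. For any event $A\subseteq\{z_t\ge W\}$ known before the slot-$t$ quote,*
$$\mathbb E[(\Lambda_t^{\rm sell}-\Lambda_t)\mathbf 1_A]\le\varepsilon_t+\frac{\pi W}{h}\,\mathbb P(A,\ \rho>z_t-W).$$

The idea is that a lot of size $h$ can be hidden in the consumption noise of $j$ slots. The leading error is a fraction of the dispersion itself, which is what leads to a polylogarithmic bound.

*Proof. Step 1: Tilting consumption.* Condition on the history before the slot-$t$ quote. Let $f$ be the user's density, with distribution function $\Psi$ and median $x^\circ$. Put
$$\omega(x)=\operatorname{sign}(x-x^\circ),\qquad\varsigma=\mathbb E_t|x_t-x^\circ|>0,\qquad\eta=\frac{4h}{\varsigma j}.$$
Then $\eta\sqrt{j\log K}\le4/(\varsigma\sqrt{C_1})$, which is as small as we wish.

Let $\mathbb P^\pm$ have likelihood ratio
$$L^\pm=\prod_{u=t}^{t+j-1}\big(1\pm\eta\,\omega(x_u)\big).$$
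The user keeps his original strategy. Let $\Psi^\pm$ be the tilted distribution function, and under $\mathbb P^\pm$ define $x_u'=\Psi^{-1}(\Psi^\pm(x_u))$. These variables are independent with density $f$. They satisfy $x'_u\le x_u$ under $\mathbb P^+$ and $x_u'\ge x_u$ under $\mathbb P^-$.

Each $|x_u-x'_u|$ lies in $[0,1]$ and has mean $\eta\varsigma=4h/j$. Chernoff's bound gives
$$\mathbb P^\pm\Big(\sum_{u=t}^{t+j-1}|x_u-x_u'|<2h\Big)\le e^{-h/2}\le1/K.\tag{5}$$

We also have $|\log L^\pm|\le\eta|\sum_u\omega(x_u)|+j\eta^2$. By Hoeffding's inequality, $|\sum_u\omega(x_u)|\le\sqrt{6j\log K}$ outside an event of probability $2K^{-3}$. So for large $C_1$, $|L^\pm-1|\le1/4$ outside that event. Moreover, $\mathbb E_t(L^\pm-1)^2=(1+\eta^2)^j-1\le1$.

Apply Cauchy–Schwarz on the exceptional event. For every stopping time $\sigma\in[t,t+j]$ we obtain
$$|\mathbb E^\pm\lambda_\sigma-\mathbb E_t\lambda_\sigma|=\big|\mathbb E_t[(L^\pm-1)(\lambda_\sigma-\ell_t)]\big|\le\tfrac14\mathbb E_t|\lambda_\sigma-\ell_t|+\frac\pi K.\tag{6}$$

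*Step 2: Buying.* Work under $\mathbb P^-$. Put
$$v_u=z_t+h-\sum_{i=t}^{u-1}x_i',\qquad g_u=[m_u(v_u,q_t)]_{p_u}.$$
Let $\sigma$ be the first $u\in[t,t+j]$ with $g_u\ge\lambda_u$, or $t+j$ if there is none.

For $u<\sigma$ we have $g_u<p_u^b$, so $g_u\ge m_u(v_u,q_t)$. By Lemma 1(b,d), this is at least the conditional mean of $g_{u+1}$. Hence $\Lambda_t^{\rm buy}\ge\mathbb E^-g_\sigma$.

Suppose no such $u$ exists. Then the user never sells in $[t,t+j]$, since a sale gives $\lambda_u=p^s_u\le g_u$. Outside the event in (5),
$$y_{t+j}\ge z_t-\sum_{i=t}^{t+j-1}x_i\ge v_{t+j}.$$
Since $q_{t+j}\le q_t$, Lemma 1(b) gives $\lambda_{t+j}\le m_{t+j}(v_{t+j},q_t)$. Thus $\lambda_{t+j}\le g_{t+j}$, a contradiction. Therefore
$$\Lambda_t^{\rm buy}\ge\mathbb E^-\lambda_\sigma-\pi/K.\tag{7}$$

*Step 3: Selling.* Suppose $z_t\ge W$, and work under $\mathbb P^+$. Put
$$r=\min\{q_t,z_t-W\},\qquad v_u=z_t-2h-\sum_{i=t}^{u-1}x_i',\qquad g_u=[m_u(v_u,r)]_{p_u}.$$
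Let $\sigma$ be the first $u\in[t,t+j]$ with $g_u\le\lambda_u$, or $t+j$ if there is none.

For $u<\sigma$ we have $g_u>p^s_u$, so $g_u\le m_u(v_u,r)$. Since $v_{u+1}\ge r$, equality holds in Lemma 1(d). So $m_u(v_u,r)$ is the conditional mean of $g_{u+1}$, and $\partial_zV_t(z_t-2h,r)\le\mathbb E^+g_\sigma$.

If no such $u$ exists, the user never buys in $[t,t+j]$. Then $q_{t+j}=\min\{q_t,z_{t+j}\}$ and $y_{t+j}\le z_{t+j}$, so $\lambda_{t+j}=m_{t+j}(y_{t+j},q_t)$. Outside the event in (5) we have $y_{t+j}\le v_{t+j}$. This gives $\lambda_{t+j}\ge g_{t+j}$, a contradiction. Hence
$$\partial_zV_t(z_t-2h,r)\le\mathbb E^+\lambda_\sigma+\pi/K.$$

It remains to replace $r$ by $q_t$. A user in state $(z_t,r)$ can copy the actual user's trades until the month ends. He then carries over $\min\{\rho,r\}$. Since $\rho\le q_t\le z_t$,
$$V_t(z_t,q_t)-V_t(z_t,r)\le\pi\,\mathbb E_t(\rho-r)^+\le\pi W\,\mathbb P_t(\rho>z_t-W).$$
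By concavity, monotonicity and supermodularity,
$$
\begin{aligned}
h\Lambda_t^{\rm sell}&\le V_t(z_t-h,q_t)-V_t(z_t-2h,r)\\
&\le h\,\partial_zV_t(z_t-2h,r)+V_t(z_t,q_t)-V_t(z_t,r).
\end{aligned}
$$
Therefore
$$\Lambda_t^{\rm sell}\le\mathbb E^+\lambda_\sigma+\frac\pi K+\frac{\pi W}h\,\mathbb P_t(\rho>z_t-W).\tag{8}$$

*Step 4: Averaging.* In Step 3, set $\sigma=t$ when $z_t<W$. Put $\tau=t+j+1$. Optional stopping gives $\Lambda_t\ge\mathbb E_t\lambda_\sigma\ge\mathbb E_t\Lambda_\tau$.

Also, $\lambda_\sigma$ exceeds the conditional mean of $\Lambda_\tau$ at time $\sigma$ by a nonnegative amount whose mean is at most $\ell_t-\ell_\tau$. So
$$\mathbb E|\lambda_\sigma-\ell_t|\le d_\tau+2(\ell_t-\ell_\tau).$$
Substituting these facts into (6)–(8) proves both claims. ∎

A user may be unwilling to sell because he is about to run out or is protecting his rollover data. The next lemma shows that these cases contribute little.

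For early $t$, let $B_t$ be the event that the user buys, or has $y_u=0$, in some slot $u\in[t,t+N]$. Let
$$A_t=\{\mathbb P_t(B_t)\le1/2\}.$$

**Lemma 4.** *On $A_t$ we have $z_t\ge W$. Summing over the early slots of a month,*
$$\sum_t\mathbb P(A_t,\ \rho>z_t-W)\le CN\log K,\tag{9}$$
$$\sum_t\mathbb E\big[(\ell_t-\Lambda_t)^+\mathbf 1_{A_t^c}\big]\le C\pi N\log K.\tag{10}$$

*Proof.* Choose $C_2$ so that every type consumes at least $3W$ in $N$ slots with probability at least $3/4$. On $A_t$, with conditional probability at least $1/4$, this happens and $B_t$ fails. In that case $0<z_{t+N}\le z_t-3W$. In particular, $z_t>3W$ on $A_t$.

Fix an integer $i\in[0,\max Q]$. Call an early slot $t$ a *trial* if $A_t$ holds and $z_t<i+2W$. Each trial leads to $z_{t+N}<i$ with conditional probability at least $1/4$. Select trials greedily, at least $N$ slots apart. The probability of more than $kN$ trials with the balance never below $i$ is then at most $(3/4)^k$.

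Take $k=\lceil C\log K\rceil$. A union bound shows that this happens for some $i$ with probability at most $1/K$. Every slot counted in (9) is a trial for $i=\lfloor\rho\rfloor$, and the balance never falls below that level. So the sum in (9) is at most $kN+1$.

For (10), put $Z_t=\Lambda_t-\ell_t$ and $Z_t'=\lambda_t-\ell_t$. By the definition of $A_t$, the $t$-th term is at most $2\mathbb E[(-Z_t)^+\mathbf 1_{B_t}]$.

Let $I_t$ be the event that $p^b_u<\ell_u$ for some $u\in[t,t+N]$. On $B_t\setminus I_t$, some $Z'_u$ in this window is nonnegative. On $I_t$, some $Z_u'$ in it is negative. Since $I_t$ is independent of $Z_t$ and $\mathbb EZ_t=0$,
$$\mathbb E[(-Z_t)^+\mathbf 1_{I_t}]=\mathbb E[Z_t^+\mathbf 1_{I_t}].$$
Let $X_t$ be the event that $Z_tZ'_u\le0$ for some $u\in[t,t+N]$. We have shown that
$$\mathbb E[(-Z_t)^+\mathbf 1_{B_t}]\le\mathbb E[|Z_t|\mathbf 1_{X_t}].$$

Now use Doob's upcrossing argument. The sequence $Z_t,Z_t',Z_{t+1},\dots$ lies in $[-\pi,\pi]$. It is a supermartingale plus a deterministic nondecreasing term whose total increase is at most $\pi$. Consider an interval of length $a\le\pi$ that is upcrossed $U$ times. Betting one unit during upcrossings gains at least $aU-2\pi$, and the expected gain is at most $\pi$. So $\mathbb EU\le3\pi/a$, and the expected number of downcrossings is at most $4\pi/a$.

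If $X_t$ holds and $|Z_t|\ge a$, the window $[t,t+N]$ contains an upcrossing of $[-a,0]$ or a downcrossing of $[0,a]$. Windows whose starts agree modulo $N+1$ are disjoint. Hence
$$\sum_t\mathbb P(X_t,\ |Z_t|\ge a)\le7\pi(N+1)/a.$$
Integrate over $a\in[\pi/K,\pi]$. Smaller values of $a$ contribute at most $\pi$. This proves (10). ∎

## IV. MNO's Pricing

### A. Existence

**Theorem 1 (Existence).** *In the model of Section II, an equilibrium exists. If $\delta=1$, then for each $\alpha\in(0,1)$ there is also a market outcome with $p_t^b-p_t^s=\alpha\pi$ for all quotes.*

*Proof.* Restrict balances to $[0,\bar Z]$, where $\bar Z=2\max Q+K$. By Lemma 1, an optimal trade always exists in this range. Let $\xi=(\xi_t)$ range over sequences of probability measures on quotes, states (including types) and post-trade balances. This set is convex and weakly compact.

Given $\xi$, compute $\beta_t$ from its quote marginals. Let users forecast these marginals with $p^b$ replaced by $\max\{p^b,\beta_t\}$. Let $\zeta_t$ be the state distribution generated by $\xi_{t-1}$, with $\zeta_1$ the initial distribution.

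The objects $\zeta_t$, $\beta_t$ and, by backward induction, $H_t$ are continuous in $\xi$. So is $m_t$, jointly with its arguments, since convergence of differentiable concave functions to a differentiable limit implies convergence of derivatives. By Fatou's lemma and weak convergence, $D_t$ and $S_t$ are lower semicontinuous in $\xi$ and the price. Hence $R_t^*$ is lower semicontinuous in $\xi$.

Map $\xi$ to the set of sequences that satisfy the following in each slot:

1. The state has law $\zeta_t$ and is independent of the quote.
2. Almost surely, $p^b\ge\beta_t$ and the trade is optimal under the forecasts above.
3. Every pool clears and satisfies (1).

Condition 3 can be written as linear constraints by integrating against continuous nonnegative functions of the quote. The correspondence therefore has convex values and a closed graph.

To see that it is nonempty, let $\bar D$ and $\bar S$ be the means of the largest optimal purchases and sales within $[0,\bar Z]$. They are upper semicontinuous in price. At a quote with $p^s<p^b$, randomization produces any purchases in $[D_t,\bar D]$ together with any sales in $[S_t,\bar S]$.

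Maximize $(p^b-p^s)\min\{\bar D,\bar S\}$ over quotes with $p^b\ge\beta_t$. The maximum is at least $R_t^*$, because $S_t=0$ at the excluded quotes. If it is zero, use the quote $(0,\pi_t)$ with no trade.

Otherwise, let $\vartheta=\min\{\bar D,\bar S\}$ at a maximizer. If $D_t>\vartheta$, then $p^b<\pi_t$, and a small increase in $p^b$ would raise the objective. So $D_t\le\vartheta$. Likewise $S_t\le\vartheta$, and the pool can clear at volume $\vartheta$.

By Glicksberg's theorem [15], a correspondence from a compact convex set in a locally convex space to itself has a fixed point if it has nonempty convex values and a closed graph. That fixed point is an equilibrium.

For the second claim, replace (1) by $p^b-p^s=\alpha\pi$. Only nonemptiness needs a new argument. The closed sets $\{D_t\le\bar S\}$ and $\{S_t\le\bar D\}$ cover the interval
$$(\beta_t-\alpha\pi)^+\le p^s\le\pi-\alpha\pi.$$
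The first contains its right endpoint and the second its left endpoint. So they intersect, and a common point clears the pool. ∎

### B. Slot-by-Slot Pricing

**Theorem 2 (Collapse of Revenue).** *In the model of Section II, for all $M$, $K$, $\delta$ and $\chi$, every $\Gamma$-greedy outcome satisfies*
$$0\le R\le R+\Omega-\Omega^{\rm pool}\le C\pi M\,\Gamma^3\log^6K.$$
*In particular, this holds with $\Gamma=1$ in every equilibrium.*

Opening the market costs the MNO nearly all the overage revenue that pooling can remove, and the spread returns almost none of it. The statement is of most interest when the monthly discount factor $\delta^K$ stays away from zero.

The theorem also covers an MNO that solves Problem 2 only within a factor $\Gamma$. It covers any plan whose revenue over the next $\Gamma$ slots is always at least $R_t^*$. Revenue of order $\pi MK$ requires $\Gamma$ to be at least of order $K^{1/3}/\log^2K$.

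*Proof.* We first show that Problem 2 limits the gains from trading lots of size $h$. Choose $p^\circ\in[0,\pi_t]$ with $\phi_t(p^\circ)=\ell_t$. Put
$$Y=m_t(z_t+h,q_t),\qquad Y'=m_t(z_t-h,q_t).$$
Then $D_t(p^b)\ge h\mathbb P(Y>p^b)$ and $S_t(p^s)\ge h\mathbb P(Y'<p^s)$. For the second bound, note that $Y'<p^s$ forces $z_t>h$.

Suppose $\mathbb P(Y>p^\circ)\le\mathbb P(Y'<p^\circ)$. The quotes $(p^\circ,p^\circ+a)$ give
$$ah\,\mathbb P(Y>p^\circ+a)\le R_t^*\qquad(a>0).$$
Integrating over $a\in[\pi/K,\pi]$ yields $\mathbb E(Y-p^\circ)^+\le\pi/K+(R_t^*/h)\log K$. In the opposite case, the quotes $(p^\circ-a,p^\circ)$ give the same bound on $\mathbb E(p^\circ-Y')^+$. Since $\phi_t$ is nondecreasing and $1$-Lipschitz,
$$\min\big\{\mathbb E(\Lambda_t^{\rm buy}-\ell_t)^+,\ \mathbb E(\ell_t-\Lambda_t^{\rm sell})^+\big\}\le\frac\pi K+\frac{\log K}hR_t^*.\tag{11}$$

Next, $d_t/2=\mathbb E(\Lambda_t-\ell_t)^+=\mathbb E(\ell_t-\Lambda_t)^+$. Apply Lemma 3, with $A=A_t$, to whichever term attains the minimum in (11). For every early $t$,
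$$\frac{d_t}2\le\frac{\log K}hR_t^*+\frac\pi K+\varepsilon_t+\frac{\pi W}h\mathbb P(A_t,\ \rho>z_t-W)+\mathbb E\big[(\ell_t-\Lambda_t)^+\mathbf 1_{A_t^c}\big].$$

Sum over a month. At most $N$ slots are not early, and each has $d_t\le\pi$. The differences $\ell_t-\ell_{t+j+1}$ sum to at most $(j+1)\pi$. The terms $d_{t+j+1}/4$ can be moved to the left side. Lemma 4 bounds the last two sums, and $(W/h)N\log K\le Ch^3\log^3K$. Summing over months gives
$$\sum_td_t\le\frac{4\log K}h\sum_tR_t^*+C\pi Mh^3\log^3K.\tag{12}$$

Finally, take $h=8b\Gamma\log K$. By greediness and Lemma 2(b), the first term on the right of (12) is at most
$$\frac R{2b}\le\frac12\Big(\sum_td_t+3\pi M\Big).$$
Hence
$$\sum_td_t\le C\pi M\Gamma^3\log^6K,\tag{13}$$
and (4) completes the proof. ∎

*The bound is nearly tight.* Take one type, $\chi=0$, $\delta=1$ and $Q=K\mathbb Ex_t$, so that $\Omega^{\rm pool}=0$. By market clearing, mean monthly overage equals mean expiring data. In the last slot, overage and expiring data add up to $|y_t-x_t|$, whose mean is at least $\varsigma$. Every outcome therefore has $\Omega-\Omega^{\rm pool}\ge\pi M\varsigma/2$.

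*Randomness is necessary.* Take $\chi=0$ and $\delta=1$. Let two equal groups have cap $K/2$ and consume exactly $1/4$ and $3/4$ per slot. Quote $(0,\pi)$ in every slot, and let each light user sell $K/4$ to a heavy user in the first slot of each month. This attains the value of Problem 2 in that slot, and no demand remains afterward. The MNO earns $\pi K/8$ per month. By Theorem 2, adding any fixed small bounded noise with a density destroys this revenue as $K$ grows.

### C. Committed Pricing

Let $\Delta=\Omega^{\rm solo}-\Omega^{\rm pool}$ denote the gains from trade.

**Theorem 3 (Committed Commission).** *Every market outcome has $R\le\Delta$. Suppose $\delta=1$ and the type process is stationary. Then every outcome with the constant commission $p_t^b-p_t^s=(1-K^{-1/4})\pi$ has*
$$R\ge\Delta-\chi\pi\bar Q-3\pi MK^{3/4}.$$

Such an outcome exists by Theorem 1. The MNO fixes the spread and lets the price level clear the market.

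*Proof.* Users can abstain, so $R+\Omega\le\Omega^{\rm solo}$. Lemma 2(b) then gives $R\le\Delta$.

For the lower bound we build a reference plan. Let $\bar X_i$ be the user's expected consumption in month $i$, given his type. A non-trading user who consumes exactly $\bar X_i$ has carry-over, overage and expiring data
$$
\begin{aligned}
\rho_i&=\min\{\chi Q,(Q+\rho_{i-1}-\bar X_i)^+\},\qquad\rho_0=0,\\
o_i&=(\bar X_i-Q-\rho_{i-1})^+,\\
e_i&=(Q+\rho_{i-1}-\bar X_i)^+-\rho_i\le Q.
\end{aligned}
$$
These satisfy $o_i-e_i=\bar X_i-Q+\rho_i-\rho_{i-1}$.

The recursion is monotone and starts from its lowest state. By stationarity, $\mathbb E\rho_i$ is therefore nondecreasing, as in Loynes [16]. Stationarity also gives $\Omega^{\rm pool}=\pi M(K\bar x_1-\bar Q)^+$. Hence
$$\pi\sum_i(\mathbb Eo_i-\mathbb Ee_i)^+\le\Omega^{\rm pool}+\chi\pi\bar Q.$$

In the reference plan, users trade only in the first slot of each month. They buy a common fraction of $o_i$ and sell a common fraction of $e_i$. The fractions make both means equal to $\min\{\mathbb Eo_i,\mathbb Ee_i\}$. Under consumption $\bar X_i$, this preserves every $\rho_i$ and leaves mean overage $(\mathbb Eo_i-\mathbb Ee_i)^+$.

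With or without these trades, changing one month's consumption by $\epsilon$ changes total overage by at most $|\epsilon|$. Actual monthly consumption differs from $\bar X_i$ by at most $\sqrt K$ in mean. Put $E=2\pi M\sqrt K$. The plan's volume $\vartheta'$ and actual overage bill $\Omega'$ then satisfy
$$\pi\vartheta'+\Omega'\le\Omega^{\rm solo}+E,\qquad\Omega'\le\Omega^{\rm pool}+\chi\pi\bar Q+E.$$

Let $\alpha=1-K^{-1/4}$, and let $\vartheta$ be the volume of the given outcome. The reference plan is independent of the quotes and has zero mean trade in each slot. At those quotes it costs $\alpha\pi\vartheta'+\Omega'$. Since users optimize,
$$\alpha(\pi\vartheta+\Omega)+(1-\alpha)\Omega\le\alpha\Omega^{\rm solo}+(1-\alpha)(\Omega^{\rm pool}+\chi\pi\bar Q)+E.$$

By Lemma 1, abstaining is optimal when every quote is $(0,\pi)$. So $\pi\vartheta+\Omega\ge\Omega^{\rm solo}$. The last two inequalities give
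$$\Omega\le\Omega^{\rm pool}+\chi\pi\bar Q+2\pi MK^{3/4}.$$
Since $\Omega^{\rm solo}\le\pi MK$,
$$R=\alpha\pi\vartheta\ge\alpha(\Omega^{\rm solo}-\Omega)\ge\Omega^{\rm solo}-\Omega-\pi MK^{3/4}.$$
This proves the claim. ∎

## V. Impact of the Rollover Mechanism

Subscripts $0$ and $1$ now indicate the value of $\chi$.

### A. Slot-by-Slot Pricing

**Corollary 1.** *Compare any equilibrium with rollover to any equilibrium without it. Up to an error of $C\pi M\log^6K$, rollover changes $R+\Omega$ by*
$$\Omega_1^{\rm pool}-\Omega_0^{\rm pool}\le0.$$
*This difference is zero if $\bar x_t$ is constant, and in particular if types never change.*

*Proof.* Apply Theorem 2 twice. With rollover, the shared account starts every month with at least as much data. With constant consumption, it either never pays overage or never has data to carry over. ∎

Since $R+\Omega$ is also the average user's bill, rollover matters to either side only through fluctuations in aggregate demand, up to the stated error. When caps are slack in aggregate, we can also bound the bills type by type.

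**Corollary 2.** *Suppose $K\bar x_t\le(1-\gamma)\bar Q$ for all $t$, where $\gamma>0$. In every equilibrium, with or without rollover,*
$$\mathbb E|c_\theta|\le C\pi M\gamma^{-1}\log^6K.$$

*Proof.* Apply Lemma 2(a) with $\hat x_t=Q/K$, for which $\hat\Omega=0$. By (3) and (13),
$$0\le R+\Omega\le C\pi M\log^6K-\gamma\frac{\bar Q}K\sum_t\ell_t.$$
Applying Lemma 2(a) with $\hat x_t=0$ gives $\mathbb Ec_\theta^+\le\sum_t\ell_t$. Since $\mathbb Ec_\theta=R+\Omega\ge0$, we have $\mathbb E|c_\theta|\le2\mathbb Ec_\theta^+$. ∎

In this case the capped plan behaves almost like an unlimited plan, even for a type with a fixed population share that consumes far beyond its cap.

### B. Committed Pricing

Let $R^{\rm opt}$ be the supremum of $R$ over all market outcomes.

**Corollary 3.** *If $\delta=1$ and types are stationary, then*
$$\Big|\big(R_0^{\rm opt}-R_1^{\rm opt}\big)-\big(\Omega_0^{\rm solo}-\Omega_1^{\rm solo}\big)\Big|\le\pi\bar Q+3\pi MK^{3/4}.$$

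*Proof.* Apply Theorem 3 twice and use $\Omega_0^{\rm pool}=\Omega_1^{\rm pool}$. ∎

### C. Performance Evaluation

Let $\delta=1$ and $Q=K/2$. Each month, let a fair coin set a user's mean per-slot consumption to $1/4$ or $3/4$.

Without rollover, $\mathbb Eo_i=K/8$. With rollover, $\rho_i$ is a random walk on $\{0,K/4,K/2\}$ with uniform stationary distribution. Overage $K/4$ occurs when a heavy month starts from $0$, so $\mathbb Eo_i\to K/24$. In both cases $\Omega^{\rm pool}=0$. Theorems 2 and 3 give Table II.

**Table II. Limit of revenue divided by $\pi MK$, as $K,M\to\infty$.**

| Regime | Without rollover | With rollover |
|---|---|---|
| No market (overage) | $1/8$ | $1/24$ |
| Slot-by-slot pricing (trading and overage) | $0$ | $0$ |
| Committed commission (trading) | $1/8$ | $1/24$ |

## VI. Conclusion

With correct forecasts, slot-by-slot revenue maximization earns only $O(\log^6K)$ per month from trading in the large-market version of [1], and rollover does not prevent this. For stationary, patient users on long contracts, a committed commission recovers nearly all gains from trade. Rollover then reduces the MNO's revenue because it reduces those gains.

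We have not treated forecasts that react to a deviation by the MNO, consumption that responds to prices, or the choice of subscription fees. It also remains open whether $\log^6K$ can be replaced by a constant.
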